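# Generalization of Stochastic Gradient Descent Uniformly over Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard stability bounds for Stochastic Gradient Descent (SGD) require the step sizes and the initialization to be fixed before the data are seen. We remove this requirement. For smooth convex losses and $m$ examples we prove that, with high probability, the generalization error is $\tilde O(m^{-1/2}+m^{-1}\sum_t\alpha_t)$ *simultaneously for all monotone schedules* $(\alpha_t)$ with bounded $\sum_t\alpha_t^2$. The bound does not depend on the dimension and allows any number of passes. It extends to schedules whose logarithm has small total variation, and to all initializations in the convex hull of given models. Hence adaptive rules such as AdaGrad-Norm, and even schedules tuned in hindsight on the training loss, retain the optimal rate $\tilde O(m^{-1/2})$. Some restriction on the variation is necessary. The result also holds for weakly convex losses, with the usual exponential factor.

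## 1 Introduction

Stochastic gradient descent is rarely run with step sizes chosen in advance. They are computed from past gradients, cut when the training loss stalls, or selected by comparing many runs. The starting point is often selected from pre-trained models with the same data.

The main dimension-free explanation of why SGD generalizes, *algorithmic stability* [1, 10], does not cover these practices. It compares two runs on training sets that differ in one example, and it needs both runs to use the same step sizes. When the step sizes react to the data, changing one example changes every later update. Kuzborskij and Lampert [13] made the stability bounds of SGD depend on the distribution and on the initialization. They left open how to let the step sizes depend on the data.

Uniform convergence tolerates any use of the data, but it fails in high dimension, even for smooth convex losses [5, 23]. We show that it holds on a smaller, random set: the points that SGD can reach with a reasonable schedule.

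**Our main result** is a high-probability generalization bound that holds for all schedules at once. It depends on a schedule only through the sum of its steps, the sum of their squares, and the total variation of their logarithms. For monotone schedules at the usual training lengths, it has the same dependence on $m$ and $\sum_t\alpha_t$ as the bound of [10] for one fixed schedule, up to logarithms. Nothing is assumed about the rule that produces the steps. It may be discontinuous, read the whole training set, and know the future sampling order.

Two consequences follow. Every such rule attains the minimax excess risk $\tilde O(m^{-1/2})$ when its steps sum to about $\sqrt m$ and their squares sum to a constant. In transfer learning, one can tune a mixture of source models together with the schedule, without a validation set.

Section 2 discusses related work, and Section 3 explains where the stability argument breaks. Section 4 introduces the quantities we use instead. Section 5 states the results, Section 6 concludes, and the proofs are in Appendix A.

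## 2 Related Work

Hardt, Recht and Singer [10] bounded the uniform stability of SGD. On-average stability [23] gave data-dependent refinements [13, 15], and recent work treats preconditioning [25] and momentum [14]. High-probability bounds for stable algorithms are due to Feldman and Vondrák [6] and to Bousquet, Klochkov and Zhivotovskiy [2]. We borrow the dyadic partition of the training set from [2].

Two lines of work are closest to our question. London [16] combines stability with PAC-Bayesian analysis, which allows a data-dependent distribution over hyperparameters at the price of a divergence from a prior. Foster et al. [7] study stable data-dependent hypothesis sets. Their bounds involve either a quantity controlled by the diameter of the set, or a Rademacher complexity of sets built from a ghost sample. Our set has constant diameter, and we do not estimate that complexity.

Adaptive step sizes include AdaGrad-Norm [24, 26], DoG [11] and decreasing Polyak steps [19]. Their standard guarantees concern the objective for which the gradients are unbiased. Once examples are reused, that objective is the empirical risk. The stability of particular adaptive methods is studied in [18]. To our knowledge, the dimension-free rate $\tilde O(m^{-1/2})$ over an arbitrary number of passes was not known even for AdaGrad-Norm. Data-driven algorithm design [9] also tunes step sizes, but across independent problem instances.

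Our proof uses chaining [4], applied to gradients in the spirit of [8], and Maurey's sampling argument [21]. Comparing two discretizations of a dissipative flow is a classical idea from nonlinear semigroup theory [3, 12].

## 3 Stability of Stochastic Gradient Descent

### 3.1 Definitions

Let $S=(z_1,\dots,z_m)$, $m\ge2$, be drawn i.i.d. from a distribution $\mathcal D$. The parameter space $\mathcal H\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and $\Pi$ is the projection onto it. Each loss $f(\cdot,z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f(w,z)\|\le L$ on $\mathcal H$. The risk, assumed finite, the empirical risk and the generalization error are

$$R(w)=\mathbb E_z f(w,z),\qquad \widehat R_S(w)=\frac1m\sum_{i=1}^m f(w,z_i),\qquad G(w)=R(w)-\widehat R_S(w).$$

Let $w^\star$ minimize $R$ on $\mathcal H$. A function $g$ is *$\lambda$-weakly convex* if $g+\frac\lambda2\|\cdot\|^2$ is convex. The letter $C$ denotes absolute constants.

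SGD performs the updates

$$w_{t+1}=\Pi\big(w_t-\alpha_t\nabla f(w_t,z_{i_t})\big),\qquad t=1,\dots,T.$$

The indices are independent of $S$ and are drawn uniformly from $[m]$ in one of two ways:

- **(a)** with replacement, with $T$ arbitrary;
- **(b)** without replacement, with $T\le m$, as in [13].

### 3.2 Fixed Schedules and Generalization

For convex losses and fixed steps $\alpha_t\le2/\beta$, the bound of [10] is

$$|\mathbb E\,G(w_{T+1})|\le \frac{2L^2}{m}\sum_t\alpha_t.\tag{1}$$

One data-dependent step already violates (1). Take $\mathcal H=[0,1]$, $w_1=0$ and $f(w,z)=z(1-w)$, with $z$ a fair bit. Set $\alpha_1=1$ if the sample mean $\bar z$ exceeds $1/2$, and $\alpha_1=0$ otherwise. Then $\mathbb E\,G(w_2)=\mathbb E[(\bar z-\frac12)_+\bar z]=\Omega(m^{-1/2})$. So the best possible extension of (1) has an additional term of order $m^{-1/2}$.

A union bound does not reach this goal. When $\sum_t\alpha_t\approx\sqrt m$, the results of [2, 6] cost $\tilde O(\ln N/\sqrt m)$ for $N$ schedules. Our analysis shows that $\ln N=\tilde O(\gamma^{-2})$ schedules approximate all monotone runs to accuracy $\gamma$. Even with this estimate, balancing $\gamma$ against $\gamma^{-2}m^{-1/2}$ gives only $m^{-1/6}$.

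## 4 Data-dependent Schedules and Block Stability

Fix a set $\mathcal W\subset\mathcal H$ of allowed initializations, and put $\bar\alpha=\min\{1/\beta,\,D/L\}$. A *configuration* is a point

$$\theta=(w_1,\alpha_1,\dots,\alpha_T)\in\Theta:=\mathcal W\times[0,\bar\alpha]^T,$$

and $w_t(\theta)$ denotes its iterates. Any adaptive rule with steps in $[0,\bar\alpha]$ realizes some configuration. A bound that holds on all of $\Theta$ therefore holds for all such rules.

**Definition 1 (Schedule statistics).** With $\tilde\alpha_t=\max\{\alpha_t,\ \bar\alpha/(mT)\}$, let

$$\tau=\sum_t\tilde\alpha_t,\qquad s=\Big(\sum_t\tilde\alpha_t^2\Big)^{1/2},\qquad V=\sum_{t<T}\Big|\ln\frac{\tilde\alpha_{t+1}}{\tilde\alpha_t}\Big|.$$

The floor serves to permit zero steps, and adds at most $\bar\alpha/m$ to $\tau$ and $s$. Every monotone schedule has $V\le\ln(mT)$. A schedule with $k$ monotone phases, such as warm-up followed by decay, has $V\le k\ln(mT)$. A ratio of two increasing sequences of polynomial range, as in DoG, also has logarithmic $V$.

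**Definition 2 (Complexity of the initializations).** The set $\mathcal W$ has complexity $\kappa$ if, for each integer $j\ge0$, it is covered by at most $\exp(\kappa2^j)$ balls of radius $D2^{-j/2}$ with centers in $\mathcal H$.

A single point has $\kappa=0$.

Our proof replaces sensitivity to one example by sensitivity to blocks of examples. Let $n=\lceil\log_2m\rceil$. For $0\le k\le n$, let $\mathcal P_k$ partition $[m]$ into consecutive blocks of length $2^k$, the last possibly shorter. For $B\subset[m]$, let $w_t^B(\theta)$ be the run that uses $\nabla R$ in place of the example's gradient whenever $i_t\in B$. For fixed $\theta$, this run does not depend on the examples in $B$.

**Definition 3 (Block stability).**

$$\mathcal E(\theta)=\max_{t\le T+1}\ \max_{k\le n}\ \sum_{B\in\mathcal P_k}\|w_t(\theta)-w_t^B(\theta)\|^2.$$

Ignoring constants and logarithms, we prove two inequalities, uniformly in $\theta$. Smoothness and chaining bound the generalization error by $(1+\sqrt{\mathcal E})/\sqrt m$. Convexity gives a converse: blocks can separate the runs only insofar as they are overfitted, which yields $\mathcal E\le1+\tau\sqrt{\mathcal E/m}$. Solving the second inequality and substituting in the first gives the theorem.

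## 5 Main Results

Fix $\delta\in(0,1/2]$ and a reference point $w_0\in\mathcal H$, and let $\mathcal W$ have complexity $\kappa$. For a configuration $\theta$ define

$$\ell=\ln\frac{mT}{\delta},\qquad h=\kappa+(1+V)\ell,\qquad \Lambda=D+\ell\sqrt h\,Ls,\qquad \Gamma=\ell\sqrt h\,(L+\ell\beta\Lambda),$$

$$\epsilon(\theta)=\frac{\Gamma\Lambda}{\sqrt m}+\frac{\Gamma^2\tau}{m}.$$

We bound $G(w_t)-G(w_0)$, which avoids assuming bounded losses. The term $G(w_0)$ has mean zero and does not depend on $\theta$. For losses in $[0,1]$ it is $O(\sqrt{\ln(1/\delta)/m})$ with probability $1-\delta$.

### 5.1 Convex Losses

**Theorem 1.** *Assume that the losses are convex. With probability at least $1-\delta$ over $S$ and the indices, for all $\theta\in\Theta$ and all $t\le T+1$,*

$$|G(w_t(\theta))-G(w_0)|\le C\,\epsilon(\theta).$$

The usual tunings of SGD have $s=\tilde O(D/L)$. If in addition $V$ and $\kappa$ are polylogarithmic, then

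$$\epsilon(\theta)=\tilde O\left(\frac{(L+\beta D)D}{\sqrt m}+\frac{(L+\beta D)^2}{m}\sum_t\alpha_t\right).$$

The second term is (1) with $L+\beta D$ in place of $L$, and a term of order $m^{-1/2}$ is unavoidable by Section 3.2. The bound is evaluated after training, on the steps that were actually taken. It also applies to unprojected SGD whenever the iterates stay in $\mathcal H$, since the two algorithms then coincide.

The optimization error can be controlled uniformly as well.

**Corollary 1.** *Assume that the losses are convex, and let $\bar w=\sum_t\alpha_tw_t/\sum_t\alpha_t$. With probability at least $1-\delta$, for all $\theta\in\Theta$ with a non-zero schedule,*

$$R(\bar w)-R(w^\star)\le C\Big(\frac{\Lambda^2}{\sum_t\alpha_t}+\epsilon(\theta)\Big).$$

In the regime above, stopping when $\sum_t\alpha_t\approx D\sqrt m/(L+\beta D)$ gives excess risk $\tilde O((L+\beta D)D/\sqrt m)$. The dependence on $m$ is minimax optimal up to logarithms, already for linear losses [17].

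As an example, AdaGrad-Norm uses $\alpha_t=\eta/\sqrt{v_t}$, where $v_t=v_0+\sum_{t'\le t}\|\nabla f(w_{t'},z_{i_{t'}})\|^2$. Let $\hat\sigma^2=\min_{t\le T}v_t/t$ be its observed gradient level.

**Corollary 2.** *Run AdaGrad-Norm on convex losses from a fixed point, with $\eta\le D$ and $\eta/\sqrt{v_0}\le\bar\alpha$. With probability at least $1-\delta$,*

$$\max_t|G(w_t)-G(w_0)|=\tilde O\Big(\frac1{\sqrt m}+\frac{\eta\sqrt T}{m}\Big).$$

*For any $T\ge m$, if $\eta=D\sqrt{m/T}$ and $v_0\le L^2T$, then with the same probability $R(\bar w)-R(w^\star)=\tilde O(m^{-1/2})$. Here $\tilde O$ hides powers of $\ell$ and a polynomial in $L,\beta,D,1/\hat\sigma$.*

### 5.2 Non-convex Losses

**Theorem 2.** *Assume that the losses are $\lambda$-weakly convex, with $0\le\lambda\le\beta$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $t\le T+1$,*

$$|G(w_t(\theta))-G(w_0)|\le Ce^{C\lambda\tau}\epsilon(\theta).$$

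The convex rate thus persists while $\lambda\tau=O(1)$. For example, smooth two-layer networks of width $N$ with fixed output weights $\pm N^{-1/2}$ have $\lambda=O(N^{-1/2})$, given bounded inputs and a smooth convex Lipschitz loss [22].

Every $\beta$-smooth loss is $\beta$-weakly convex. For data-dependent steps $\alpha_t\le c/t$, the analogue of the non-convex regime of [10, 13], the additional factor is $O((eT)^{Cc\beta})$.

### 5.3 Tightness

The variation $V$ cannot be removed from Theorem 1. The following example adapts a construction of Feldman [5].

**Proposition 1.** *For all large $m$ there is a convex problem with $L=D=2$, $\beta=1$ and $w_1=w_0=0$, with the following property for one pass without replacement. With probability at least $1/2$, some schedule with $\tau\le\sqrt m$ and $s\le2$ has $G(w_{T+1})-G(w_0)=\Omega(1/\ln m)$.*

On the same problem, all monotone schedules within these budgets have error $\tilde O(m^{-1/2})$.

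### 5.4 Application to Transfer Learning

Kuzborskij and Lampert [13] select one of $K$ source hypotheses as the initialization. In practice sources are also averaged, with weights fitted to the target task [27]. Theorem 1 allows these weights to be fitted after fine-tuning, together with the schedule.

**Corollary 3.** *Assume that the losses are convex, and let $\mathcal W$ be the convex hull of $K$ fixed points of $\mathcal H$. Then one can take $\kappa=\ln K$. With probability at least $1-\delta$, for every $\Theta'\subset\Theta$ and every minimizer $\hat\theta$ of $\widehat R_S(w_{T+1}(\theta))$ over $\Theta'$,*

$$R(w_{T+1}(\hat\theta))\le\inf_{\theta\in\Theta'}R(w_{T+1}(\theta))+C\sup_{\theta\in\Theta'}\epsilon(\theta).$$

For instance, let $\Theta'$ contain all mixtures and all monotone schedules with $\tau\le D\sqrt m/L$ and $s\le D/L$. The cost of selection is then $\tilde O(m^{-1/2})$, with polylogarithmic dependence on $K$.

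## 6 Conclusions and Future Work

We proved that SGD generalizes uniformly over schedules of small variation and over mixtures of initializations. For smooth convex losses, this answers the question of data-dependent step sizes raised in [13], at the minimax rate.

Several questions remain. We do not cover coordinate-wise steps such as those of Adam, or several reshuffled epochs. We do not obtain fast rates when the gradient noise vanishes, and Corollary 2 weakens as $\hat\sigma\to0$. We also do not claim that the dependence on $\beta D$, $V$ or the logarithms is optimal.

## A Proofs

We prove Theorem 2, of which Theorem 1 is the case $\lambda=0$. We write $a\lesssim b$ for $a\le Ce^{C\lambda\tau}b$. Note that $h\ge\ell\ge1$, so $\Lambda\ge D+Ls$.

### A.1 Preliminaries

We use two standard facts.

*Azuma–Pinelis inequality* [20, Theorem 3.5]. If $X_1,\dots,X_N$ are martingale differences in a Hilbert space and $\|X_i\|\le b_i$ for constants $b_i$, then $\|\sum_iX_i\|\le(2x\sum_ib_i^2)^{1/2}$ with probability at least $1-2e^{-x}$.

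*Grönwall's inequality.* If $A,c_t\ge0$ and $X_{t'}\le A+\sum_{t<t'}c_tX_t$ for all $t'$, then $X_{t'}\le A\exp(\sum_tc_t)$ for all $t'$.

All our comparisons between runs come from one inequality.

**Lemma 1.** *Let $c,g,g'$ be differentiable and $\mu$-weakly convex on $\mathbb R^d$, with $0\le\mu\le1$, and let $\nabla c$ be $1$-Lipschitz. Put $x^+=\Pi(x-\nabla c(x)-\nabla g(x))$ and $y^+=\Pi(y-\nabla c(y)-\nabla g'(y))$. Then*

$$\|x^+-y^+\|^2\le(1+6\mu)\|x-y\|^2+2\big[(g-g')(y)-(g-g')(x)\big]+2\|\nabla g(x)-\nabla g'(y)\|^2.$$

*Proof.* Let $v=x-y$, $p=\nabla c(x)-\nabla c(y)$ and $e=\nabla g(x)-\nabla g'(y)$. As $\Pi$ is non-expansive,

$$\|x^+-y^+\|^2\le\|v\|^2+2(\|p\|^2-\langle v,p\rangle)-2\langle v,e\rangle+2\|e\|^2.$$

Co-coercivity of the gradient of the convex, $(1+\mu)$-smooth function $c+\frac\mu2\|\cdot\|^2$ gives $\|p\|^2\le(1-\mu)\langle v,p\rangle+\mu\|v\|^2$. Since $\langle v,p\rangle\ge-\|v\|^2$, we get $\|p\|^2-\langle v,p\rangle\le2\mu\|v\|^2$. Finally, weak convexity gives $-\langle v,e\rangle\le g(y)-g(x)+g'(x)-g'(y)+\mu\|v\|^2$. ∎

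Let $\varphi_i=R-f(\cdot,z_i)$ and $\varphi_B=\sum_{i\in B}\varphi_i$, so that $G=\varphi_{[m]}/m$. Each $\varphi_i$ has mean zero at every point, and is $2L$-Lipschitz and $2\beta$-smooth on $\mathcal H$. At step $t$, the run $w^B$ uses the function

$$f_t^B=R-\mathbb I\{i_t\notin B\}\varphi_{i_t}.$$

Below, $B$ ranges over the empty set and the blocks of $\mathcal P_0,\dots,\mathcal P_n$. Note that $w_t^\emptyset=w_t$.

Consider two runs $x_t=w_t^B(\theta)$ and $y_t=w_t^B(\theta')$. Apply Lemma 1 with $c=\min\{\alpha_t,\alpha_t'\}f_t^B$, $g=(\alpha_t-\alpha_t')_+f_t^B$ and $g'=(\alpha_t'-\alpha_t)_+f_t^B$. This gives

$$\begin{aligned}\|x_{t+1}-y_{t+1}\|^2\le{}&(1+6\lambda\max\{\alpha_t,\alpha'_t\})\|x_t-y_t\|^2\\&+2(\alpha_t-\alpha_t')\big(f_t^B(y_t)-f_t^B(x_t)\big)+2L^2(\alpha_t-\alpha_t')^2.\end{aligned}\tag{2}$$

Next we discretize the configurations. Let $J=\lceil\log_2(mT)\rceil$, so that $J\le C\ell$.

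**Lemma 2.** *There are data-independent maps $\theta\mapsto\theta^j=(w_1^j,\alpha^j)\in\mathcal H\times(0,\bar\alpha]^T$, for $0\le j\le J$, such that:*

1. *$\|w_1^j-w_1\|\le D2^{-j/2}$, and $|\ln(\alpha_t^j/\tilde\alpha_t)|\le2^{-j}$ for all $t$.*
2. *For each integer $v\ge1$, as $\theta$ ranges over the configurations with $v-1\le V<v$, the point $\theta^j$ takes at most $\exp(C2^j(\kappa+v\ell))$ values.*
3. *$\max_t\|w_t(\theta)-w_t(\theta^J)\|\lesssim D/\sqrt m$.*

*Proof.* Take $w_1^j$ from the cover in Definition 2. Put $a_t=\ln(\bar\alpha/\tilde\alpha_t)\in[0,\ln(mT)]$, and let $a_1^j$ be a multiple of $2^{-j}$ nearest to $a_1$. For $t>1$, keep $a_t^j=a_{t-1}^j$ if this is within $2^{-j}$ of $a_t$. Otherwise reset $a_t^j$ to a multiple nearest to $a_t$. Setting $\alpha_t^j=\bar\alpha e^{-a_t^j}$ gives part 1.

Between resets, $a_t$ moves by more than $2^{-j-1}$, so there are at most $2^{j+1}V$ resets. The initial value, and the time and value of each reset, have at most $(mT)^C$ possibilities. This gives part 2.

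For part 3, note that $|\alpha_t-\alpha_t^J|\le2\bar\alpha/(mT)$ and $L\bar\alpha\le D$. The last two terms of (2) therefore sum to at most $CD^2/m$ in absolute value. The initial squared distance is at most $D^2/m$, and Grönwall's inequality applies. ∎

By part 1,

$$\alpha_t^j\le e\tilde\alpha_t,\qquad |\alpha_t^j-\alpha_t^{j-1}|\le C2^{-j}\min\{\alpha_t^j,\alpha_t^{j-1}\}.\tag{3}$$

**Union bounds.** For each $v$, each $j$ and each possible value of $(\theta^{j-1},\theta^j)$, or of $\theta^0$ when $j=0$, we will apply the Azuma–Pinelis inequality at most $(mT)^C$ times. There are at most $(mT)^C$ pairs $(v,j)$, because $V\le T\ln(mT)$. Take $x=C'2^j(\kappa+v\ell)$ with $C'$ large. By Lemma 2, all the applications within one lemma then hold together with probability at least $1-\delta/2$. For the configurations concerned, $x\le C'2^jh$.

The distances between successive approximations are

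$$r_{j,t}=\max_B\|w_t^B(\theta^j)-w_t^B(\theta^{j-1})\|,\qquad r_j=\max_{t\le T+1}r_{j,t},\qquad \Delta=D+\max_{1\le j\le J}2^{j/2}r_j.$$

### A.2 Dependence of SGD on Its Schedule

This section shows that $\Delta\lesssim\Lambda$. In words, a relative change $\gamma$ in the steps moves the trajectory by about $\sqrt\gamma$, however long a convex run is. We first bound the sampling noise in terms of $\Delta$.

Put $q=1/m$ under sampling scheme (a), and $q=0$ under scheme (b). Let $F^B=R-q\sum_{i\notin B}\varphi_i$, and let $u^B$ minimize $F^B$ on $\mathcal H$. Under (b) we take $u^B=w^\star$. Define

$$\begin{aligned}Y_t^B(\theta)&=\sum_{i\notin B}(\mathbb I\{i_t=i\}-q)\big[\varphi_i(w_t^B)-\varphi_i(u^B)\big],\\ Y_t^k(\theta)&=\sum_{B\in\mathcal P_k}\sum_{i\in B}(\mathbb I\{i_t=i\}-q)\big[\varphi_i(w_t)-\varphi_i(w_t^B)\big],\end{aligned}$$

where all runs use $\theta$. In particular,

$$f_t^B(w_t^B)-f_t^B(u^B)=F^B(w_t^B)-F^B(u^B)-Y_t^B.\tag{4}$$

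For a fixed configuration, each of these sequences is a martingale difference sequence, and all iterates are predictable. Under (a), condition on $S$ and reveal the indices in order. Under (b), condition on the indices and reveal the examples in the order of their use. Moreover, each such sequence $Y$ satisfies

$$|Y_t(\theta)|\le4LD,\qquad |Y_t(\theta^j)-Y_t(\theta^{j-1})|\le8Lr_{j,t}.\tag{5}$$

**Lemma 3.** *With probability at least $1-\delta/2$, for all $\theta\in\Theta$, all the sequences $Y$ above and all $t'\le T$,*

$$\Big|\sum_{t\le t'}\alpha_t^jY_t(\theta^j)\Big|\le C\Lambda\Delta\qquad(0\le j\le J),\tag{6}$$

$$\Big|\sum_{t\le t'}(\alpha_t^j-\alpha_t^{j-1})\big(Y_t(\theta^j)-Y_t(\theta^{j-1})\big)\Big|\le C2^{-j}\Lambda\Delta\qquad(1\le j\le J).\tag{7}$$

*Proof.* Fix a value of $(\theta^{j-1},\theta^j)$ and a radius $r\in\{D,D/2,\dots,2^{-j}D\}$. The variables

$$X_t=\mathbb I\{r_{j,t}\le r\}\big(\alpha_t^jY_t(\theta^j)-\alpha_t^{j-1}Y_t(\theta^{j-1})\big)$$

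are martingale differences, because the indicator is predictable. By (3), (5) and $r\ge2^{-j}D$, they satisfy $|X_t|\le C\alpha_t^jLr$. The Azuma–Pinelis inequality and the union bound give

$$\Big|\sum_{t\le t'}X_t\Big|\le CLsr\sqrt{2^jh}$$

for all these choices at once.

Given $\theta$, choose the smallest listed radius with $r\ge r_j$. Then every indicator equals one, and $2^{j/2}r\le2\Delta$. So the sums in (6) for $j$ and $j-1$ differ by at most $CLs\sqrt h\,\Delta$. For $j=0$, the bound $|Y_t|\le4LD$ shows in the same way that the sum is at most $CLs\sqrt h\,D$ in absolute value. Adding at most $J+1$ terms proves (6), since $\ell\sqrt h\,Ls\le\Lambda$.

The summands in (7), multiplied by the same indicator, are bounded by $C2^{-j}\alpha_t^jLr$. The same argument proves (7). ∎

**Lemma 4.** *On the event of Lemma 3, for all $\theta\in\Theta$ we have $\Delta\lesssim\Lambda$, and for all $B$ and $j$,*

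$$Q_j^B:=\sum_{t\le T}\alpha_t^j\big(F^B(w_t^B(\theta^j))-F^B(u^B)\big)\lesssim\Lambda^2.$$

*Proof.* **1) Regret.** Let $x_t=w_t^B(\theta^j)$. Lemma 1 with $c=g'=0$, $g=\alpha_t^jf_t^B$ and $y=u^B$ gives

$$2\alpha_t^j\big(f_t^B(x_t)-f_t^B(u^B)\big)\le\|x_t-u^B\|^2-\|x_{t+1}-u^B\|^2+6\lambda\alpha_t^jD^2+2L^2(\alpha_t^j)^2.$$

Summing, and using (4) and (6), we get

$$Q_j^B\lesssim\Lambda^2+\Lambda\Delta.\tag{8}$$

**2) Comparison.** For $j\ge1$, let also $y_t=w_t^B(\theta^{j-1})$. By (4),

$$f_t^B(y_t)-f_t^B(x_t)=\big[F^B(y_t)-F^B(u^B)\big]-\big[F^B(x_t)-F^B(u^B)\big]+Y_t^B(\theta^j)-Y_t^B(\theta^{j-1}).$$

Both brackets are non-negative. By (3), their contribution to any partial sum of (2) is thus at most $C2^{-j}(Q_{j-1}^B+Q_j^B)$. The contribution of the $Y$ terms is bounded by (7). The last terms of (2) sum to at most $C4^{-j}L^2s^2$, and $\|x_1-y_1\|^2\le C2^{-j}D^2$. Grönwall's inequality and (8) now give

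$$2^jr_j^2\lesssim\Lambda^2+\Lambda\Delta.$$

Maximizing over $j$ yields $\Delta^2\lesssim\Lambda^2+\Lambda\Delta$. Hence $\Delta\lesssim\Lambda$, and (8) gives the bound on $Q_j^B$. ∎

### A.3 Block Stability and Generalization

For $B\in\mathcal P_k$ with $k<n$, let $B^+$ be the block of $\mathcal P_{k+1}$ that contains $B$. For $k=n$, we use the convention $w_t^{B^+}=w_0$. For a fixed configuration, neither $w^B$ nor $w^{B^+}$ depends on the examples in $B$, so these examples serve as a test set for both.

**Lemma 5.** *With probability at least $1-\delta/2$, for all $\theta\in\Theta$, $t\le T+1$, $k\le n$ and $B\in\mathcal P_k$, the runs with configuration $\theta^J$ satisfy*

$$|\varphi_B(w_t^B)-\varphi_B(w_t^{B^+})|\le C\sqrt{h|B|}\,(L+\ell\beta\Delta)\,\|w_t^B-w_t^{B^+}\|.$$

*Proof.* Define

$$A_j=\sum_{i\in B}\int_0^1\nabla\varphi_i\big(a\,w_t^B(\theta^j)+(1-a)\,w_t^{B^+}(\theta^j)\big)\,da.$$

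The left side of the claim equals $|\langle A_J,\,w_t^B-w_t^{B^+}\rangle|$, so it suffices to bound $\|A_J\|$.

Fix a value of $(\theta^{j-1},\theta^j)$, and condition on the indices and on the examples outside $B$. All evaluation points are then fixed, and $A_j-A_{j-1}$ is a sum of $|B|$ independent centered vectors. Each has norm at most

$$2\beta\max_{B'\in\{B,B^+\}}\|w_t^{B'}(\theta^j)-w_t^{B'}(\theta^{j-1})\|.$$

This number is fixed by the conditioning, and is at most $2\beta r_j$. Similarly, for a fixed value of $\theta^0$, $A_0$ is a sum of independent centered vectors of norm at most $2L$. The Azuma–Pinelis inequality and the union bound give

$$\|A_0\|\le CL\sqrt{h|B|},\qquad \|A_j-A_{j-1}\|\le C\beta r_j\sqrt{2^jh|B|}\le C\beta\Delta\sqrt{h|B|}.$$

Summing over $j\le J$ proves the claim. ∎

**Proof of Theorems 1 and 2.** We work on the events of Lemmas 3 and 5, which hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

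Fix $\theta\in\Theta$. Until the last paragraph, all runs use $\theta^J$, and $\mathcal E=\mathcal E(\theta^J)$. Lemmas 4 and 5 give

$$|\varphi_B(w_t^B)-\varphi_B(w_t^{B^+})|\lesssim\frac\Gamma\ell\sqrt{|B|}\,\|w_t^B-w_t^{B^+}\|.\tag{9}$$

The amount by which the blocks of $\mathcal P_k$ are overfitted is

$$U_{t,k}=\frac1m\sum_{B\in\mathcal P_k}\big[\varphi_B(w_t)-\varphi_B(w_t^B)\big].$$

**1) Stability bounds overfitting.** The blocks of $\mathcal P_0$ are singletons, so the Lipschitz property and Cauchy–Schwarz give $|U_{t,0}|\le2L\sqrt{\mathcal E/m}$. For $k<n$,

$$U_{t,k+1}-U_{t,k}=\frac1m\sum_{B\in\mathcal P_k}\big[\varphi_B(w_t^B)-\varphi_B(w_t^{B^+})\big].$$

Each block of $\mathcal P_{k+1}$ contains at most two blocks of $\mathcal P_k$. The triangle inequality through $w_t$ therefore gives $\sum_{B\in\mathcal P_k}\|w_t^B-w_t^{B^+}\|^2\le6\mathcal E$. By (9) and Cauchy–Schwarz, $|U_{t,k+1}-U_{t,k}|\lesssim(\Gamma/\ell)\sqrt{\mathcal E/m}$. Since $n\le C\ell$,

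$$|U_{t,k}|\lesssim\Gamma\sqrt{\mathcal E/m}\qquad\text{for all }t\text{ and }k.\tag{10}$$

**2) Overfitting bounds stability.** Fix $k$, and let $E_t=\sum_{B\in\mathcal P_k}\|w_t-w_t^B\|^2$, so that $E_1=0$. For blocks that do not contain $i_t$, apply Lemma 1 with $c=\alpha_t^Jf(\cdot,z_{i_t})$ and $g=g'=0$. For the one block $B$ that contains $i_t$, apply it with $c=0$, $g=\alpha_t^Jf(\cdot,z_{i_t})$ and $g'=\alpha_t^JR$. Adding these inequalities,

$$E_{t+1}\le(1+6\lambda\alpha_t^J)E_t+2\alpha_t^J\big[\varphi_{i_t}(w_t)-\varphi_{i_t}(w_t^B)\big]+8L^2(\alpha_t^J)^2.$$

The bracket equals $Y_t^k(\theta^J)+qm\,U_{t,k}$, and $qm\le1$. Sum over $t$, and use (6), Lemma 4, (10) and Grönwall's inequality. Maximizing over $t$ and $k$, we obtain

$$\mathcal E\lesssim\Lambda^2+\tau\Gamma\sqrt{\mathcal E/m},\qquad\text{and hence}\qquad\sqrt{\mathcal E}\lesssim\Lambda+\frac{\tau\Gamma}{\sqrt m}.\tag{11}$$

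**3) Conclusion.** Since $\mathcal P_n=\{[m]\}$,

$$G(w_t)-G(w_0)=U_{t,n}+\frac1m\big[\varphi_{[m]}(w_t^{[m]})-\varphi_{[m]}(w_0)\big].$$

By (9), (10) and (11),

$$|G(w_t)-G(w_0)|\lesssim\frac{\Gamma(\sqrt{\mathcal E}+D)}{\sqrt m}\lesssim\epsilon(\theta).$$

Finally, $G$ is $2L$-Lipschitz. By part 3 of Lemma 2, passing from $\theta^J$ to $\theta$ changes $G(w_t)$ by an amount $\lesssim LD/\sqrt m\le\epsilon(\theta)$. ∎

### A.4 Corollaries

**Proof of Corollary 1.** Take $w_0=w^\star$ and $F=F^\emptyset=R-qm\,G$. We have $\alpha_t\le e\alpha_t^J$, the summands of $Q_J^\emptyset$ are non-negative, and $F$ is $L$-Lipschitz. Lemma 4 and part 3 of Lemma 2 therefore give

$$\sum_t\alpha_t\big(F(w_t(\theta))-F(w^\star)\big)\le C\Lambda^2+\frac{CLD}{\sqrt m}\sum_t\alpha_t.$$

By Theorem 1, on the same event, $R(w_t)-R(w^\star)\le F(w_t)-F(w^\star)+C\epsilon(\theta)$. Jensen's inequality finishes the proof. ∎

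**Proof of Corollary 2.** The realized schedule is non-increasing and bounded by $\bar\alpha$, so $V\le\ell$. From $\alpha_t\le\eta/(\hat\sigma\sqrt t)$ we get

$$\tau\le\frac{2\eta\sqrt T}{\hat\sigma}+\frac{\bar\alpha}m,\qquad s\le\frac{\eta\sqrt{1+\ln T}}{\hat\sigma}+\frac{\bar\alpha}m.$$

The first claim follows from Theorem 1 with $\kappa=0$. For the second, $v_t\le2L^2T$ gives $\sum_t\alpha_t\ge D\sqrt m/(\sqrt2L)$, and Corollary 1 applies. ∎

**Proof of Corollary 3.** We use Maurey's argument. Given a mixture $w$ of the sources, draw $2^j$ sources independently according to its weights. Their average has mean squared distance at most $D^22^{-j}$ from $w$. There are at most $K^{2^j}$ such averages, so $\kappa=\ln K$ is valid. For any $\theta\in\Theta'$, the choice of $\hat\theta$ gives

$$R(w_{T+1}(\hat\theta))-R(w_{T+1}(\theta))\le G(w_{T+1}(\hat\theta))-G(w_{T+1}(\theta)),$$

and Theorem 1 bounds the right side. ∎

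### A.5 Unrestricted Schedules

**Proof of Proposition 1.** Let $d=\lfloor m/(2\ln m)\rfloor$, and let $\mathcal H$ be the unit ball. Hoeffding's inequality for uniformly random vectors shows that, for large $d$, there is a set $\mathcal V\subset\{0,d^{-1/2}\}^d$ with

$$|\mathcal V|\ge e^{d/300},\qquad \|v\|^2\ge\tfrac7{16},\qquad \langle v,v'\rangle\le\tfrac5{16}\quad\text{for distinct }v,v'\in\mathcal V.$$

An example is a pair $z=(x,\omega)$. Here $x$ is a uniformly random standard basis vector, and $\omega$ independently contains each element of $\mathcal V$ with probability $p=d/(1200m)$. Set

$$f(w,z)=-\langle x,w\rangle+\tfrac12\operatorname{dist}(w,\mathcal C_\omega)^2,\qquad \mathcal C_\omega=\{w:\langle v,w\rangle\le\tfrac5{16}\text{ for all }v\in\omega\}.$$

This loss is convex and $1$-smooth. It is $2$-Lipschitz on $\mathcal H$ and vanishes at $0$, because $0\in\mathcal C_\omega$. For large $m$, three events hold together with probability at least $1/2$:

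- Every basis vector occurs in $S$. This fails with probability at most $de^{-m/d}\le1/m$.
- Some $v\in\mathcal V$ lies in no $\omega_i$. This fails with probability at most $\exp(-|\mathcal V|(1-p)^m)\le\exp(-e^{d/600})$.
- $\|\frac1m\sum_ix_i-\mathbb Ex\|\le4/\sqrt m$. This fails with probability at most $1/16$, by Markov's inequality.

Use the step $d^{-1/2}$ at the first occurrence of each basis vector in the support of $v$, and the step $0$ otherwise. By induction, $0\le w_t\le v$ coordinate-wise. Indeed, such a point lies in $\mathcal H$ and in every $\mathcal C_{\omega_i}$, so the gradient there is $-x_{i_t}$. The run thus ends at $v$, with $\tau\le\sqrt d+1/m$ and $s\le1+1/m$.

At $v$, the distance term vanishes on the training set. A fresh example has $v\in\omega$ with probability $p$, and then $\operatorname{dist}(v,\mathcal C_\omega)\ge1/8$. Hence

$$G(v)-G(0)\ge\frac p{128}-\frac4{\sqrt m}=\Omega\Big(\frac1{\ln m}\Big).\qquad∎$$
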